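# How Robust Is the Nonparametric Quantile Partial Correlation? A One-Third Moment Threshold for Three or More Conditional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonparametric quantile partial correlation (NQPC) of Xia and Ming uses the response only through the signs of additive quantile residuals, so one expects it to resist outliers however heavy the tails are. We ask whether it does. We fix the number of conditional variables, and assume a predictor density bounded above and below and a continuous conditional distribution of the response. With one or two conditional variables, the worst bias from a fraction $\epsilon$ of outlying responses has order $\epsilon$ or $\epsilon^{1/2}$, respectively. With three or more, the tails matter. The NQPC is well defined and continuous under contamination if $P(|Y|>t)=o(t^{-1/3})$, and both properties can fail if $o$ is replaced by $O$. For responses with a bounded conditional density and a bounded $\alpha$th moment, we find the exact order of the worst bias for every $\alpha>0$. It is $1$ for $\alpha<1/3$, $\{\log(1/\epsilon)\}^{-3/2}$ for $\alpha=1/3$, $\epsilon^{1/2-1/(6\alpha)}$ for $1/3<\alpha\le2$, and $\epsilon^{1/2-1/(4\alpha+4)}$ for $\alpha>2$. No estimator improves on these orders. For $\alpha\ge1/3$, screening with piecewise constant splines attains them, up to sampling and approximation errors.

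**Keywords:** conditional screening; quantile partial correlation; additive quantile regression; maximum bias; heavy tails

**MSC:** 62G35; 62G08; 62H20

## 1. Introduction

Variable screening, which began with [1], ranks a very large number of predictors by a utility that is cheap to compute. Quantile-based utilities are attractive when the response has heavy tails or outliers. For example, the marginal procedure of [2] needs no moment of the response. To adjust for other predictors, Ref. [3] introduced the quantile partial correlation, Ref. [4] used it for screening, and Ref. [5] developed a copula version. These adjustments are linear. Xia and Ming [6] replaced them by additive nonparametric fits, obtaining the NQPC and the screening procedure NQPC-SIS. They had two aims: resistance to outliers and heavy tails, and flexible adjustment for several variables.

We ask whether these aims are compatible. An outlier contributes one bounded sign to the NQPC, so its direct effect is small. However, it also moves the additive fit and thereby changes the signs of other residuals. How far can this indirect effect spread?

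The existing theory does not address this. The screening results of [4,6] concern uncontaminated data and assume that the conditional density of the response is bounded below near the fit. Work on additive quantile regression such as [7,8] also assumes a positive density, together with a correctly specified model. The robustness results of [9] concern additive kernel estimators with a fixed penalty. We know of no earlier maximum-bias result for the unpenalized additive fit or for the NQPC.

Our answer has three parts, all for a fixed number $r$ of conditional variables and a predictor density bounded above and below. First, for a continuous response, no tail condition is needed when $r\le2$, whereas the tail index $1/3$ is critical for every $r\ge3$. Second, for $r\ge3$, we determine the order of the maximum bias under an upper bound on the conditional density and a moment bound of any order. Third, we show that no estimator can beat this order. When the moment has order at least $1/3$, we also prove a sure screening property under contamination for piecewise constant splines. None of the results assumes an additive model or a lower bound on the response density.

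The closest mathematical work is in tomography. Fishburn, Lagarias, Reeds and Shepp [10] proved that a set $\{\sum_kf_k(x_k)\ge0\}$ with bounded $f_k$ is determined by its one-dimensional marginals; see also [11]. We borrow from this literature the idea of integrating against an additive function of the right sign. A contrast between two and three directions is known in discrete tomography [12,13]. Another was found by Simons [14]: the expectation of a sum of two non-integrable variables, when it exists, is determined by their marginal laws, but that of a sum of three is not. What we add is a bounded test function that has the right sign up to a small error, together with examples showing that the resulting exponents are exact.

Section 2 defines the quantities under study, and Section 3 states the results. Section 4 constructs the least favorable laws, and Section 5 concludes. Proofs are in Appendix A.

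## 2. Methodology

### 2.1. A Preliminary

Fix $\tau\in(0,1)$, and put $\tau_0=\min(\tau,1-\tau)$, $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $X=X_j$ be a candidate predictor, and let $\mathbf Z=(Z_1,\ldots,Z_r)=\mathbf X_{\mathcal S_j}$ be its conditional variables. Write $P$ for the law of $(Y,X,\mathbf Z)$. An additive function is a sum $m=\sum_km_k(Z_k)$ of real measurable functions. In particular, an intercept is always included.

The NQPC of [6] is
$$\varrho=\frac{\mathrm E\{\psi_\tau(Y-m^0)(X-g^0)\}}{\sqrt{\tau(1-\tau)\sigma^2}},\qquad \sigma^2=\mathrm E(X-g^0)^2, \tag{1}$$
where $m^0$ minimizes $\mathrm E\rho_\tau(Y-m)$ over additive functions and $g^0$ is the additive least squares projection of $X$.

The expected check loss can be infinite under heavy tails. As with ordinary quantiles, we therefore use the first-order condition. Define
$$\Delta_P(m)=\max_{k\le r}\mathrm E\big|\mathrm E\{\psi_\tau(Y-m)\mid Z_k\}\big|,$$
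and call $m$ a *fit* of $P$ if $\Delta_P(m)=0$. For an integrable response with a continuous conditional distribution, every minimizer of the check loss is a fit. The residual sign of a fit is orthogonal to $g^0$, so (1) becomes
$$\varrho(P,m)=\frac{\mathrm E\{\psi_\tau(Y-m)X\}}{\sqrt{\tau(1-\tau)\sigma^2}}. \tag{2}$$
We write $\varrho(P)$ when a fit exists and all fits give the same value.

### 2.2. Contamination and NQPC-SIS

An *$\epsilon$-contamination* of $P$ is the law $Q$ of a vector $(Y',X,\mathbf Z)$ with $P(Y'\ne Y)\le\epsilon$. The maximum bias is
$$B(\epsilon,P)=\sup|\varrho(Q,m')-\varrho(P,m)|,$$
where the supremum is over all such $Q$, all fits $m$ of $P$ and all fits $m'$ of $Q$. An empty supremum is zero.

In the sample version, $n$ independent observations are drawn. An adversary who sees them then replaces at most $\epsilon n$ responses, and we observe $Y_1',\ldots,Y_n'$. Divide $[0,1]$ into $L_n$ equal bins. Let $\mathcal H$ consist of the additive functions whose components are constant on bins, that is, splines of order one. Let $\hat m$ and $\hat g$ minimize $\sum_i\rho_\tau\{Y_i'-m(\mathbf Z_i)\}$ and $\sum_i\{X_{ij}-g(\mathbf Z_i)\}^2$ over $\mathcal H$. The estimator of [6] is
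$$\hat\varrho_j=\frac{n^{-1}\sum_i\psi_\tau\{Y_i'-\hat m(\mathbf Z_i)\}\{X_{ij}-\hat g(\mathbf Z_i)\}}{\sqrt{\tau(1-\tau)\hat\sigma^2}},\qquad \hat\sigma^2=\frac1n\sum_i\{X_{ij}-\hat g(\mathbf Z_i)\}^2.$$
Among $p_n$ candidates, NQPC-SIS keeps $\widehat{\mathcal M}_{\nu_n}=\{j:|\hat\varrho_j|\ge\nu_n\}$.

## 3. Theoretical Properties

We use the following conditions.

**(C1)** $(X,\mathbf Z)$ has a density on $[0,1]^{r+1}$ with values in $[b,1/b]$, where $0<b\le1$.

**(C2)** The conditional distribution of $Y$ given $\mathbf Z$ has no atoms.

**(C3)** $Y$ has a conditional density given $\mathbf Z$ that is bounded by $1$, and $\mathrm E|Y|^\alpha\le M$.

Condition (C1) is the design condition of [6], imposed only on $r+1$ coordinates. It gives $\sigma^2\ge b/12$. The bound $1$ in (C3) fixes the unit of $Y$, on which the NQPC does not depend. Let $\mathcal P_\alpha$ be the class of laws satisfying (C1) and (C3). In lower bounds, we assume that $M$ exceeds a constant depending only on $\alpha$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r,\tau,b$ and, under (C3), on $\alpha,M$.

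**Proposition 1.** *Let $r\in\{1,2\}$. For all sufficiently small $\epsilon$, the supremum of $B(\epsilon,P)$ over laws satisfying (C1) and (C2) lies between $c\epsilon^{1/r}$ and $C\epsilon^{1/r}$.*

Thus, the tails are irrelevant for one or two conditional variables. The pattern $\epsilon^{1/r}$ does not continue. To describe what happens instead, put
$$d(m,m')=P\{\psi_\tau(Y-m)\ne\psi_\tau(Y-m')\},\qquad \kappa(u)=\mathrm E\sup_yP(|Y-y|\le u\mid\mathbf Z),$$
$$\Gamma(T)=\frac{P(|Y|>T)^2\,\{1+\mathrm E\min(Y^2,T^2)\}}{T}.$$

**Lemma 1.** *Assume (C1). There is $\eta_0=\eta_0(r,\tau,b)>0$ with the following property. Let $t_0>0$ satisfy $P(|Y|>t_0)\le\eta_0$, and let $m,m'$ be additive with $\Delta_P(m),\Delta_P(m')\le\epsilon\le\eta_0$. Then*
$$d(m,m')\le\kappa(u)+\frac Cu\{\epsilon T+\Gamma(T)\}\qquad(0<u\le1,\ T\ge T_0),$$
*where $C$ and $T_0$ depend only on $r,\tau,b,t_0$.*

If $P(|Y|>t)$ has order $t^{-\alpha}$ with $\alpha<2$, then $\Gamma(T)$ has order $T^{1-3\alpha}$. The resulting threshold is exact.

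**Theorem 1.** *(i) Assume (C1) and (C2), and suppose that $r\le2$ or $P(|Y|>t)=o(t^{-1/3})$. Then a fit exists, all fits give the same NQPC, and $B(\epsilon,P)\to0$ as $\epsilon\to0$.*

*(ii) For each $r\ge3$, there is a law $P$ with two fits that give different NQPCs. It has independent uniform predictors and a conditional response density bounded by $1$, and it satisfies*
$$P(Y<0\mid X,\mathbf Z)=\tau,\qquad P(|Y|>t)=O(t^{-1/3}).$$
*Moreover, $P$ is the total variation limit of two sequences of laws that satisfy (C1) and (C2) and have bounded responses. The NQPC is zero along one sequence and bounded away from zero along the other.*

The last assertion shows that the failure does not come from our definition of a fit. No extension of (1) from bounded responses is continuous at $P$.

For the rate, define
$$\omega_\alpha(\epsilon)=\begin{cases}1,&0<\alpha<1/3,\\ \{\log(1/\epsilon)\}^{-3/2},&\alpha=1/3,\\ \epsilon^{\frac12-\frac1{6\alpha}},&1/3<\alpha\le2,\\ \epsilon^{\frac12-\frac1{4\alpha+4}},&\alpha>2.\end{cases}$$

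**Theorem 2.** *Let $r\ge3$ and $\alpha>0$. For all sufficiently small $\epsilon$,*
$$c\,\omega_\alpha(\epsilon)\le\sup_{P\in\mathcal P_\alpha}B(\epsilon,P)\le C\,\omega_\alpha(\epsilon).$$
*The lower bound is attained by laws $P_0,P_1\in\mathcal P_\alpha$ with bounded responses and independent uniform predictors, such that $\mathrm{TV}(P_0,P_1)\le\epsilon/4$, $\varrho(P_0)=0$ and $|\varrho(P_1)|\ge c\,\omega_\alpha(\epsilon)$.*

For instance, a bounded first moment gives the order $\epsilon^{1/3}$, and a bounded second moment gives $\epsilon^{5/12}$. The order is the same for every $r\ge3$.

We turn to the sample. Let $\bar P$ be the law obtained from that of $(Y,\mathbf Z)$ by redrawing $\mathbf Z$ uniformly within its cell of the grid of bins. Put $\sigma_{\mathcal H}^2=\min_{g\in\mathcal H}\mathrm E(X-g)^2$, and define the approximation error
$$A_n=\max_j\big\{\mathrm{TV}(P_{Y,\mathbf Z},\bar P)+\sigma^2_{\mathcal H}-\sigma^2\big\}.$$
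For example, $A_n=O(L_n^{-1})$ if the components of $g^0$ and the map $\mathbf z\mapsto f_{Y,\mathbf Z}(\cdot,\mathbf z)\in L^1(\mathbb R)$ are Lipschitz, uniformly in $j$. Write $\varrho_j$ for the NQPC of the $j$th candidate under the uncontaminated law.

**Theorem 3.** *Let $\alpha\ge1/3$. Suppose that the sets $\mathcal S_j$ are nonrandom, that $1\le|\mathcal S_j|\le r$, and that (C1) and (C3) hold for every $j$. If*
$$\epsilon_n=\epsilon+A_n+\sqrt{L_n\log(np_n)/n}$$
*is sufficiently small and $n\ge2$, then with probability at least $1-1/n$, whatever the adversary does,*
$$\max_{j\le p_n}|\hat\varrho_j-\varrho_j|\le C\omega_\alpha(\epsilon_n).$$
*On this event, if $\nu_n\ge2C\omega_\alpha(\epsilon_n)$ and the active set $\mathcal M_*$ satisfies $\min_{j\in\mathcal M_*}|\varrho_j|\ge2\nu_n$, then*
$$\mathcal M_*\subset\widehat{\mathcal M}_{\nu_n}\subset\{j:|\varrho_j|\ge\nu_n/2\}.$$

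For $r\ge3$, no other procedure can improve the dependence on $\epsilon$ or weaken the moment condition.

**Theorem 4.** *Let $r\ge3$.*

*(i) Let $\alpha>0$, and let $P_0,P_1$ be as in Theorem 2. If $\epsilon n$ responses may be replaced, every test between $P_0$ and $P_1$ has worst-case error probability at least $3/8$, for every $n$.*

*(ii) Let $\alpha<1/3$ and $L_n\ge n^{1/5}$. For large $n$, there are $P_{0,n},P_{1,n}\in\mathcal P_\alpha$ with bounded responses and $A_n=0$ such that*
$$\varrho(P_{0,n})=0,\qquad|\varrho(P_{1,n})|\ge c,\qquad \mathrm{TV}(P_{0,n}^{\otimes n},P_{1,n}^{\otimes n})\to0.$$

Part (ii) involves no outliers. Take $r\ge3$ and $L_n=\lfloor n^{1/5}\rfloor+1$, the number of basis functions in the simulations of [6]. Theorems 3 and 4 then show that the NQPC can be estimated uniformly consistently over $\{P\in\mathcal P_\alpha:A_n=0\}$ if and only if $\alpha\ge1/3$.

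## 4. Least Favorable Examples

The equations of a fit require the residual signs to balance on every slice $\{Z_k=z\}$. An imbalance on one slice can be repaired by changing signs on a box, but this unbalances the other slices through that box. With two coordinates, the imbalance is passed to one other slice. With three, it is passed to two, so it can double at each step. The following examples implement this mechanism. In all of them, $(X,\mathbf Z)$ is uniform on $[0,1]^{r+1}$.

**Example 1** (a pair of laws). Let $h$ be additive and $s=\operatorname{sgn}h$. Let $w=w(\mathbf Z)$ satisfy $0\le w\le c_0\min(|h|,1)$, where $c_0=\tau_0/(8r)$. Put
$$W=2w\,I\{s(X-1/2)>0\},\qquad e=\sum_k\mathrm E(sw\mid Z_k)-(r-1)\mathrm E(sw).$$
Under $P_0$, given $(X,\mathbf Z)$, the response is uniform

- between $0$ and $h$, with probability $W$;
- on $[-|h|-1,-|h|]$, with probability $\tau-WI(s<0)$;
- on $[|h|,|h|+1]$, with probability $1-\tau-WI(s>0)$.

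The law $P_1$ is obtained by subtracting $e$ from the second probability and adding it to the third.

**Lemma 2.** *Both laws have conditional densities bounded by $1$ and satisfy $|Y|\le|h|+1$. Further, $P_0(Y<0\mid X,\mathbf Z)=\tau$, the function $0$ is a fit of $P_0$, and $h$ is a fit of $P_1$. Finally,*
$$\varrho(P_0,0)=0,\quad \varrho(P_1,h)=-\frac{\sqrt3\,\mathrm Ew}{2\sqrt{\tau(1-\tau)}},\quad \mathrm{TV}(P_0,P_1)=\mathrm E|e|,\quad \chi^2(P_1\|P_0)\le\frac{4\,\mathrm Ee^2}{\tau_0}.$$

Since the two laws have the same predictor distribution, $P_1$ is an $\mathrm E|e|$-contamination of $P_0$. The task is to make $\mathrm Ew$ much larger than $\mathrm E|e|$.

**Example 2** (weighted triples). Let $r\ge3$. Take countably many levels $a>0$ and lengths $\pi(a)>0$ with $\sum_a\pi(a)\le1/4$. Choose disjoint intervals in $[0,1]$: intervals $J_a$ and $J_{-a}$ of length $\pi(a)$, and an interval $J_0$ of length between $1/3$ and $1/2$. Let $f=x$ on $J_x$ and $f=0$ elsewhere, and put
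$$h=f(Z_1)+f(Z_2)+f(Z_3).$$
Take a list of triples $(x,y,z)$ of signed levels or zeros, with weights $\gamma$ such that
$$0<\gamma\le C_*|J_x||J_y||J_z|\min(x+y+z,1). \tag{3}$$
Each triple defines six boxes for $(Z_1,Z_2,Z_3)$: the cyclic permutations of $J_x\times J_y\times J_z$ and of $J_{-x}\times J_{-y}\times J_{-z}$. In our lists, $x>\max(|y|,|z|)$ and different triples have different $x$, so all boxes are disjoint.

On each box, let $w$ equal $\vartheta\gamma$ divided by the volume of the box, where $\vartheta=\min(c_0/C_*,1/24)$. Let $w=0$ elsewhere. By (3), Example 1 applies.

Write $[x]=(1_{J_x}-1_{J_{-x}})/|J_x|$, so that $[-x]=-[x]$ and $[0]=0$. Then $\mathrm E(sw)=0$ and
$$e=\vartheta\sum_{k=1}^3F(Z_k),\qquad F=\sum_{\text{triples}}\gamma\,([x]+[y]+[z]).$$
If the sum collapses to $F=\gamma_*[a]$, then
$$\mathrm E|e|\le\gamma_*/4,\qquad \mathrm Ee^2\le\gamma_*^2/\pi(a). \tag{4}$$
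Under both laws,
$$\mathrm E|Y|^\alpha\le C_\alpha\Big\{1+\sum_a\pi(a)a^\alpha\Big\}. \tag{5}$$

**Example 3** (the doubling chain). Fix $0<\delta\le1$. In Example 2, put $a_{-1}=0$ and, for $0\le i\le N$,
$$a_i=\delta2^i\sum_{l=0}^i(l+1)^{-2},\qquad \gamma_i=\delta2^{-i},\qquad \theta_i=\{(i+1)^24^{-i}\}^{1/3}+\gamma_i^{1/3}.$$
Use the triples $(a_i,-a_{i-1},-a_{i-1})$ with weights $\gamma_i$. We have $\delta2^i\le a_i\le\delta2^{i+1}$, and the $i$th triple has sum $u_i=\delta2^i(i+1)^{-2}$.

The numbers $\theta_i$ are nonincreasing and at most $2$, and their sum is bounded uniformly in $\delta$. They also satisfy $\theta_i^3\min(u_i,1)\ge\gamma_i$. Hence (3) holds with a constant $C_*$ whenever $\pi(a_i)\ge c\theta_i$ for all $i$. The sum defining $F$ telescopes, and the first triple alone contributes $6\vartheta\delta$ to $\mathrm Ew$. Thus
$$F=\sum_{i=0}^N\delta2^{-i}([a_i]-2[a_{i-1}])=\delta2^{-N}[a_N],\qquad \mathrm Ew\ge6\vartheta\delta. \tag{6}$$
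A contamination of size $\delta2^{-N}$ therefore changes the NQPC by at least $c\delta$.

## 5. Concluding Remarks

Under (C1) and (C2), the use of residual signs protects the NQPC against outliers when there are at most two conditional variables. With three or more, the protection depends on the tails, and under (C3) its worst-case order is $\omega_\alpha$. The least favorable laws violate the lower density bound assumed in [6], so they do not conflict with the theorems proved there.

We have not tracked the dependence of the constants on $r$. Theorem 3 is proved only for splines of order one, and we do not claim that its sampling term is optimal.

## Appendix A. Technical Proofs

Write $\psi=\psi_\tau$, and let $\lambda$ be Lebesgue measure on the unit cube of the relevant dimension. For additive $m,m'$, put $h=m'-m$ and
$$D=\psi(Y-m)-\psi(Y-m')=I(Y<m')-I(Y<m).$$
Then $D=|D|\operatorname{sgn}h$ and $\mathrm E|D|=d(m,m')$. If $\Delta_P(m),\Delta_P(m')\le\epsilon$, every additive $H=\sum_kH_k(Z_k)$ with bounded components satisfies
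$$|\mathrm E(DH)|\le2\epsilon\sum_k\|H_k\|_\infty. \tag{A1}$$
Now let $m'$ be a fit of an $\epsilon$-contamination $Q$. Since $|\psi(Y-m')-\psi(Y'-m')|\le I(Y\ne Y')$, we have
$$\Delta_P(m')\le\epsilon,\qquad|\varrho(Q,m')-\varrho(P,m)|\le C\{\epsilon+d(m,m')\}. \tag{A2}$$

**Proof of Lemma 2.** We have $W\le\tau_0/4$, $|e|\le\tau_0/4$ and $W\le|h|$. So the probabilities are valid and the densities are at most $1$. By construction,
$$P_0(Y<0\mid X,\mathbf Z)=\tau,\qquad \mathrm E_1\{\psi(Y-h)\mid X,\mathbf Z\}=e-sW.$$
Since $\mathrm E(sW\mid\mathbf Z)=sw$ and $\mathrm E(e\mid Z_k)=\mathrm E(sw\mid Z_k)$, the function $h$ is a fit of $P_1$. Moreover,
$$\mathrm E_1\{\psi(Y-h)X\}=\mathrm E\{(e-sW)(X-1/2)\}=-\mathrm Ew/4,$$
and $\sigma^2=1/12$. The two laws differ only by moving mass $e$ between two intervals, each of conditional $P_0$-probability at least $\tau_0/2$. This gives the last two formulas. □

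**Proof of Proposition 1.** Suppose that $\Delta_P(m),\Delta_P(m')\le\epsilon$. For $r=1$, taking $H=\operatorname{sgn}h$ in (A1) gives $d(m,m')\le2\epsilon$.

For $r=2$, write $h=f(Z_1)-g(Z_2)$. Put $\phi(x)=\lambda(f<x)+\lambda(f\le x)$ and $H=\phi(f)-\phi(g)$. Then $DH\ge0$, so (A1) gives $\mathrm E|DH|\le8\epsilon$.

The difference $|\phi(x)-\phi(y)|$ is at least $\lambda(y<f\le x)$ when $x>y$, and at least $\lambda(x\le f<y)$ when $x<y$. Fixing $Z_2$ therefore shows that $\lambda(h\ne0,|H|\le u)\le2u$. Hence $d(m,m')\le2u/b+8\epsilon/u$ for all $u>0$. We have proved that
$$d(m,m')\le C\epsilon^{1/r}\qquad(r\le2), \tag{A3}$$
and (A2) gives the upper bounds.

For the lower bounds, use Lemma 2. When $r=1$, take $h=1$ and $w=\epsilon$. When $r=2$, divide each axis into $N=\lceil\epsilon^{-1/2}\rceil$ equal bins. On cell $(l,l')$, put $h=2(l-l')+1$ and $w=c_0I(l'\in\{l,l+1\})$. The signs cancel in every row except the last and in every column except the first. Thus $\mathrm E|e|\le3c_0/N^2\le\epsilon$, whereas $\mathrm Ew\ge c_0/N$. □

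Lemma 1 rests on two further lemmas. The first shows that the components of an approximate fit inherit the tails of the response. Define
$$q_k(z)=\inf\{t\ge0:P(|Y|>t\mid Z_k=z)\le\tau_0/4\}.$$
By Markov's inequality,
$$P\{q_k(Z_k)>t\}\le4P(|Y|>t)/\tau_0. \tag{A4}$$

**Lemma A1.** *Assume (C1). There is $\eta_0=\eta_0(r,\tau,b)>0$ such that, if $P(|Y|>t_0)\le\eta_0$ and $\Delta_P(m)\le\epsilon\le\eta_0$, then the components of $m$ can be chosen to satisfy*
$$P(|m_k|>Ct_0+q_k)\le2\epsilon/\tau_0\qquad(k\le r).$$

**Proof.** Write $m=a+\sum_kf_k$, where $a$ is a constant and each $f_k$ has median zero under $\lambda$. Put
$$\eta=\frac{\tau_0b^2}{4r},\qquad K_k=\inf\{t\ge0:\lambda(|f_k|>t)\le\eta\},\qquad K=|a|+\sum_kK_k.$$
The conditional density of one coordinate given another is at most $b^{-2}$. Hence $P(|m-f_k|>K\mid Z_k)\le\tau_0/4$.

It follows that $P(Y<m\mid Z_k)\ge1-\tau_0/2$ where $f_k>K+q_k$, and that $P(Y<m\mid Z_k)\le\tau_0/2$ where $f_k<-K-q_k$. In both cases, $|\mathrm E\{\psi(Y-m)\mid Z_k\}|\ge\tau_0/2$. Therefore
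$$P(|f_k|>K+q_k)\le2\epsilon/\tau_0. \tag{A5}$$

It remains to show that $K\le Ct_0$. Clip each $f_k$ to $[-K-t_0,K+t_0]$ to obtain $\bar f_k$, and put $\bar m=a+\sum_k\bar f_k$. By (A4) and (A5), the event $\{\bar m=m,\ |Y|\le t_0\}$ has probability at least $1-C\eta_0$. On this event,
$$\tau_0|\bar m|\le-\psi(Y-m)\bar m+2t_0.$$
Also, $|\bar m|\le(r+1)(K+t_0)$ and $|\mathrm E\{\psi(Y-m)\bar m\}|\le(r+1)(K+t_0)\epsilon$. Hence
$$\tau_0\mathrm E|\bar m|\le2t_0+C\eta_0(K+t_0).$$
Under $\lambda$, the coordinates are independent and $\bar f_k$ has median zero. Consequently,
$$\int|\bar m|\,d\lambda\ge\int|\bar f_k|\,d\lambda\ge\eta K_k,\qquad |a|\le(r+1)\int|\bar m|\,d\lambda.$$
Thus $K\le C\,\mathrm E|\bar m|\le C_1t_0+C_1\eta_0(K+t_0)$, where $C_1$ does not depend on $\eta_0$. Choose $\eta_0\le1/(2C_1)$, and absorb $a$ into $f_1$. □

The second lemma supplies the test function. Ordinary clipping would erase the difference between two large components of opposite signs. We retain enough of that difference by using ranks in the tails.

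**Lemma A2.** *Let $h=\sum_kh_k(Z_k)$ and $T\ge1$. Put*
$$\mu_0=\sum_k\lambda(|h_k|\ge T),\qquad v=\sum_k\int\min(h_k^2,T^2)\,d\lambda.$$
*There is a function $\phi$ with $|\phi|\le(r+1)T$ such that $H=\sum_k\phi(h_k)$ and $R=\{\min(|h|,1)-H\operatorname{sgn}h\}_+$ satisfy*
$$\int R\,d\lambda\le C_r\,\mu_0^2(1+v)/T.$$

**Proof.** If $\mu_0=0$, clip at $T$. Otherwise, let $\mu$ be the sum of the laws of the $|h_k|$ under $\lambda$, restricted to $[T,\infty)$. Its total mass is $\mu_0$. For $x,y\ge0$, define
$$G(x)=\min(x,rT)+\frac T{\mu_0}\mu([0,x)),\qquad \phi(y)=\min_{0\le x\le y}\{G(x)+y-x\}.$$
The minimum is attained because $G$ is nondecreasing and left-continuous. The function $\phi$ is the largest $1$-Lipschitz minorant of $G$. It is nondecreasing, and
$$\min(y,rT)\le\phi(y)\le\min\{y,(r+1)T\}.$$
Extend $\phi$ to an odd function.

We first show that, for $y\ge T$ and $u>0$,
$$\mu\{x\in[T,y]:\phi(y)-\phi(x)<\min(u,y-x)\}\le u\mu_0/T. \tag{A6}$$
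Let $x_*$ attain the minimum defining $\phi(y)$. If $x_*\le x\le y$, then $\phi(x)\le G(x_*)+x-x_*=\phi(y)-(y-x)$, so $x$ is not in the set. If $x<x_*$, then
$$\phi(y)-\phi(x)\ge G(x_*)-G(x)\ge(T/\mu_0)\,\mu([x,x_*)).$$
The points $x<x_*$ with $\mu([x,x_*))<u\mu_0/T$ have total $\mu$-mass at most $u\mu_0/T$. This proves (A6).

Call a component *large* at a point if its modulus there is at least $T$. The following cases cover all points.

*Case 1: no two large components have opposite signs.* If no component exceeds $rT$ in modulus, then $H=h$. Otherwise, $H$ and $h$ both have the sign of the large components, and $|H|\ge rT-(r-1)T\ge1$. In either case, $R=0$.

*Case 2: at least three components are large.* This event has measure at most $\mu_0^3$, and $R\le C_rT$. Since $v\ge\mu_0T^2$, its contribution is at most $C_r\mu_0^2v/T$.

*Case 3: exactly two components are large, and their signs are opposite.* By oddness, we may write them as $y$ and $-x$ with $T\le x\le y$. If $t$ is the sum of the other components, then
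$$h=y-x+t,\qquad H=\phi(y)-\phi(x)+t.$$
If $\phi(y)-\phi(x)=y-x$, then $H=h$. If $\phi(y)-\phi(x)\ge|t|+1$, then $h\ge H\ge1$. So $R$ can be positive only when $x$ lies in the set in (A6) with $u=|t|+1$. There we have $R\le2(|t|+1)$.

Integrate first over $x$ using (A6), next over $y$, and last over the other coordinates. Since $|t|$ is bounded by the sum of $\min(|h_k|,T)$ over those coordinates, the contribution is at most $C_r(\mu_0/T)\mu_0(1+v)$. □

**Proof of Lemma 1.** By Lemma A1, the components of $h=m'-m$ can be chosen so that $|h_k|\le2K_0+2q_k$ outside a set of Lebesgue measure $C\epsilon$, where $K_0=Ct_0$. Let $T\ge T_0=\max(K_0,1)$, and apply Lemma A2 at the level $5T$. By (A4) and (C1),
$$\mu_0\le C\{P(|Y|>T)+\epsilon\},\qquad 1+v\le C\{1+\mathrm E\min(Y^2,T^2)+\epsilon T^2\}.$$
On expanding the product, every term of $\mu_0^2(1+v)/T$ that contains $\epsilon$ is at most $C\epsilon T$. Hence $\mathrm ER\le C\{\epsilon T+\Gamma(T)\}$. Using $D=|D|\operatorname{sgn}h$ and (A1), we obtain
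$$\mathrm E\{|D|\min(|h|,1)\}\le\mathrm E(DH)+\mathrm ER\le C\{\epsilon T+\Gamma(T)\}.$$
If $D\ne0$, then $|Y-m|\le|h|$. So $P(D\ne0,|h|\le u)\le\kappa(u)$. Markov's inequality and the last display bound $P(D\ne0,|h|>u)$. □

**Proof of Theorem 1.** (i) A continuous distribution function is uniformly continuous, so (C2) and dominated convergence give $\kappa(u)\to0$ as $u\to0$. The tail condition gives $\mathrm E\min(Y^2,T^2)=o(T^{5/3})$, and hence $\Gamma(T)\to0$. In Lemma 1, let first $\epsilon\to0$, then $T\to\infty$, and finally $u\to0$. When $r\le2$, use (A3) instead. In both cases,
$$\sup\{d(m,m'):\Delta_P(m),\Delta_P(m')\le\epsilon\}\to0\qquad(\epsilon\to0). \tag{A7}$$
Together with (A2), this proves everything except existence.

We next construct approximate fits. Let $\tilde Y$ equal $Y$ when $|Y|\le t$, and an independent uniform variable otherwise. For $\ell>0$, the functional
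$$\mathrm E\rho_\tau\Big(\tilde Y-\sum_kf_k\Big)+\ell\sum_k\mathrm Ef_k^2$$
is convex, continuous and coercive on $\prod_kL^2(Z_k)$. Its minimizer satisfies $\mathrm E\{\psi(\tilde Y-\sum_lf_l)\mid Z_k\}=2\ell f_k$ and $\ell\,\mathrm Ef_k^2\le\mathrm E\rho_\tau(\tilde Y)$. Thus
$$\Delta_P\Big(\sum_kf_k\Big)\le P(|Y|>t)+2\{\ell\,\mathrm E\rho_\tau(\tilde Y)\}^{1/2}.$$
We can therefore choose $m^{(i)}$ with $\Delta_P(m^{(i)})\le2^{-i}\eta_0$. By (A7), after passing to a subsequence, the signs $\psi(Y-m^{(i)})$ converge almost surely to some $\xi$. This limit satisfies $\mathrm E(\xi\mid Z_k)=0$ for every $k$.

Choose the components as in Lemma A1, and clip $m_k^{(i)}$ at $\pm(Ct_0+q_k)$. By the Borel–Cantelli lemma, almost surely this changes only finitely many terms of the sequence. After division by $Ct_0+q_k$, the clipped components are bounded in $L^2$. Weak compactness and Mazur's lemma give convex combinations of ever later terms whose components converge almost everywhere. Let $m$ be the additive limit.

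Where $\xi=\tau-1$, eventually $Y<m^{(i)}$, so $Y\le m$. Where $\xi=\tau$, we similarly have $Y\ge m$. Since $P(Y=m)=0$, it follows that $\psi(Y-m)=\xi$ almost surely. Hence $m$ is a fit.

(ii) In Example 3, take $\delta=1$, $N=\infty$ and $\pi(a_i)=c\theta_i$. Each level occurs in two triples, whose contributions cancel. Thus $F=0$ and $P_0=P_1$; call this law $P$. By Lemma 2, both $0$ and $h$ are fits, and their NQPCs differ. Since $a_i\le2^{i+1}$ and $\theta_i\le C2^{-i/3}$, we have $P(|Y|>t)=O(t^{-1/3})$.

Now build $P_0^N$ and $P_1^N$ from the levels and triples with $i\le N$, using the same intervals. These laws have bounded responses. The conditional laws under $P_0^N$ and $P$ agree unless some $Z_k$ lies in $J_{\pm a_i}$ with $i>N$. Also, $\mathrm{TV}(P_0^N,P_1^N)\le2^{-N}$ by (4) and (6). Both sequences therefore tend to $P$, while $\varrho(P_0^N)=0$ and $|\varrho(P_1^N)|\ge c$. □

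**Proof of Theorem 2.** *Upper bound.* We show, for every $r\ge1$, every $P\in\mathcal P_\alpha$ and small $\epsilon$, that
$$\Delta_P(m),\Delta_P(m')\le\epsilon\quad\Longrightarrow\quad d(m,m')\le C\omega_\alpha(\epsilon). \tag{A8}$$
By (A2), this suffices. It is trivial for $\alpha<1/3$. Otherwise, use Lemma 1 with $t_0=(M/\eta_0)^{1/\alpha}$ and $\kappa(u)\le2u$. Optimizing over $u$ gives
$$d(m,m')^2\le C\{\epsilon T+\Gamma(T)\}\qquad(T\ge T_0).$$

For $\alpha>1/3$, put $\beta=\min(3\alpha,2\alpha+2)$. We have $P(|Y|>T)\le MT^{-\alpha}$ and $\mathrm E\min(Y^2,T^2)\le CT^{(2-\alpha)_+}$, so $\Gamma(T)\le CT^{1-\beta}$. The choice $T=\epsilon^{-1/\beta}$ gives (A8).

For $\alpha=1/3$, put $Y_*=\max(|Y|,1)$ and $V(T)=\mathrm E\min(Y_*^2/T^2,1)$. Then $\Gamma(T)\le2\{T^{1/3}V(T)\}^3$ for $T\ge1$, and
$$\int_0^\infty T^{1/3}V(T)\,\frac{dT}T=\frac{18}5\,\mathrm EY_*^{1/3}\le C.$$
Some $T\in[T_0,\epsilon^{-1/2}]$ therefore satisfies $T^{1/3}V(T)\le C/\log(1/\epsilon)$. This gives (A8).

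*Lower bound for $\alpha\le2$.* In Example 3, take $\delta=\omega_\alpha(\epsilon)$ and $\pi(a_i)=c\theta_i$. Let $N$ be the least integer with $\delta2^{-N}\le\epsilon$, so that $N\le C\log(1/\epsilon)$. By Lemma 2, (4) and (6), only the moment condition remains to be checked. By (5), it suffices to bound
$$\Sigma_1=\delta^\alpha\sum_{i\le N}(i+1)^{2/3}2^{i(\alpha-2/3)},\qquad \Sigma_2=\delta^{\alpha+1/3}\sum_{i\le N}2^{i(\alpha-1/3)}.$$
For $\alpha<1/3$, both series converge. For $\alpha=1/3$, the first converges and $\Sigma_2=\delta^{2/3}(N+1)\le C$.

For $1/3<\alpha\le2$, put $T=\delta2^N\asymp\delta^2/\epsilon=\epsilon^{-1/(3\alpha)}$. Then $\Sigma_2\le CT^\alpha\epsilon^{1/3}\le C$. Since $4^{-N}\le\epsilon/T$,
$$\Sigma_1\le(N+1)^{5/3}\max(\delta^\alpha,T^\alpha4^{-N/3})\le C(N+1)^{5/3}\max(\delta^\alpha,T^{-1/3}).$$
The last maximum is bounded by a constant times a positive power of $\epsilon$, so $\Sigma_1\le C$.

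*Lower bound for $\alpha>2$.* Here we stop doubling at unit scale and continue with an arithmetic progression. Let $\delta=\omega_\alpha(\epsilon)$, and let $N$ be the least integer with $\delta2^N\ge1$. Then $1\le a_N\le4$ and $\gamma_N\le\delta^2$. Put $K=\lceil\epsilon^{-1/(2\alpha+2)}\rceil$, so that $\gamma_N/K\le\epsilon$.

Let $a_l'=2la_N$ for $0\le l\le K$. Add to Example 3 the triples
$$(a_l',-a_{l-1}',-a_N),\qquad 1\le l\le K,$$
each with weight $\gamma_N/K$. Take $\pi(a_i)=c\theta_i$ for $i<N$, $\pi(a_N)=2c$, and $\pi(a_l')=c\sqrt\epsilon$ for $l\ge1$. Since $K\sqrt\epsilon\le2$, these lengths sum to at most $1/4$ when $c$ is small.

Each new triple has sum $a_N\ge1$ and volume at least $2c^3\epsilon$, so (3) holds. Moreover,
$$F=\gamma_N[a_N]+\frac{\gamma_N}K\sum_{l=1}^K([a_l']-[a_{l-1}']-[a_N])=\frac{\gamma_N}K[a_K'].$$
Thus $\mathrm E|e|\le\epsilon/4$, while still $\mathrm Ew\ge6\vartheta\delta$. Finally, $\sum_a\pi(a)a^\alpha\le C(1+\sqrt\epsilon K^{\alpha+1})\le C$.

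In all cases, the responses are bounded, so their NQPCs are well defined by Theorem 1(i). □

**Proof of Theorem 3.** Put $\zeta=\{L_n\log(np_n)/n\}^{1/2}$, and let $\mathbb P_n$ denote the sample average. Fix $j$. Population expectations below treat $\hat m$ as fixed.

*Step 1: two concentration bounds.* For a class of sets of VC dimension $V$, the uniform deviation between $\mathbb P_n$ and $P$ exceeds $t$ with probability at most $8(n+1)^Ve^{-nt^2/32}$ ([15], Chapters 12 and 13). Let $U$ range over the sets $\{X>t\}$ and the sets $\{Z_k\in\text{a union of bins}\}$. These sets, together with their intersections with $\{Y<m\}$ for $m\in\mathcal H$, form a class of VC dimension at most $CL_n$. Hence, with probability at least $1-1/(2np_n)$,
$$\sup_{m\in\mathcal H,\,U}|(\mathbb P_n-P)\{\psi(Y-m)1_U\}|\le C\zeta. \tag{A9}$$
Integrating over $t\in[0,1]$ gives the same bound with $X$ in place of $1_U$.

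Every $u\in\mathcal H+\mathbb RX$ satisfies $\|u\|_\infty^2\le CL_n\mathrm Eu^2$. To see this, decompose $u$ into a constant and centered components, which are orthogonal under $\lambda$, and use (C1).

By the matrix Chernoff inequality ([16], Theorem 1.1), if $\mathbf v\in\mathbb R^k$ satisfies $\mathrm E\mathbf v\mathbf v^T=\mathbf I$ and $\|\mathbf v\|^2\le R$, then
$$P(\|\mathbb P_n\mathbf v\mathbf v^T-\mathbf I\|>t)\le2ke^{-nt^2/(3R)}\qquad(0<t<1).$$
Apply this to an orthonormal basis of $\mathcal H+\mathbb RX$. With probability at least $1-1/(2np_n)$, we get $|\mathbb P_nu^2-\mathrm Eu^2|\le C\zeta\,\mathrm Eu^2$ for all $u$ in that space. Therefore
$$|\hat\sigma^2-\sigma^2|\le C\zeta+A_n. \tag{A10}$$
Both events involve only the uncontaminated sample. We work on their intersection.

*Step 2: $\hat m$ is an approximate fit.* By optimality, there are $\xi_i\in[\tau-1,\tau]$ with $\sum_i\xi_ig(\mathbf Z_i)=0$ for all $g\in\mathcal H$, such that $\xi_i=\psi\{Y_i'-\hat m(\mathbf Z_i)\}$ whenever that residual is nonzero. By (C3), almost surely no member of $\mathcal H$ interpolates more than $rL_n$ of the uncontaminated responses. Thus, with $\epsilon'=\epsilon+rL_n/n$,
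$$\xi_i=\psi\{Y_i'-\hat m(\mathbf Z_i)\}=\psi\{Y_i-\hat m(\mathbf Z_i)\} \tag{A11}$$
for all but $n\epsilon'$ indices. Apply (A9) to the union of the bins where the expectation below is positive, and then to its complement. This gives
$$\sum_{\text{bins }J}\big|\mathrm E\{\psi(Y-\hat m)I(Z_k\in J)\}\big|\le2\epsilon'+C\zeta.$$
The maximum of the left side over $k$ equals $\Delta_{\bar P}(\hat m)$. Hence $\Delta_P(\hat m)\le\Delta_{\bar P}(\hat m)+2A_n\le C\epsilon_n$.

Since $\mathrm E|Y|^{1/3}<\infty$, Theorem 1(i) provides a fit $m$. By (A8), $d(\hat m,m)\le C\omega_\alpha(\epsilon_n)$.

*Step 3: the numerator.* By (A11), the Cauchy–Schwarz inequality and $\hat\sigma\le1$, the numerator of $\hat\varrho_j$ is within $\sqrt{\epsilon'}$ of $\mathbb P_n\{\xi(X-\hat g)\}=\mathbb P_n(\xi X)$. By (A9) and (A11), the latter is within $\epsilon'+C\zeta+d(\hat m,m)$ of $\mathrm E\{\psi(Y-m)X\}$.

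Each of these errors is at most $C\omega_\alpha(\epsilon_n)$. Combining this with (A10), $\sigma^2\ge b/12$ and a union bound over $j$ proves the uniform bound. The two inclusions follow from the triangle inequality. □

**Proof of Theorem 4.** (i) This is the usual two-point argument for contamination; see, for example, [17]. Couple samples from $P_0$ and $P_1$ so that the predictors agree and each pair of responses differs with probability at most $\epsilon/4$. By Markov's inequality, at most $\epsilon n$ pairs differ with probability at least $3/4$. On that event, the adversary turns the first sample into the second. The two error probabilities of any test therefore sum to at least $3/4$.

(ii) Put $\alpha'=(\alpha+1/3)/2$, and fix $c$ with $c\sum_{i\ge0}2^{-\alpha'i}\le1/4$. In Example 3, take $\delta=1$, let $N$ be the largest integer with $cL_n2^{-\alpha'N}\ge1$, and put
$$\pi(a_i)=\lfloor cL_n2^{-\alpha'i}\rfloor/L_n,\qquad|J_0|=\lfloor L_n/2\rfloor/L_n.$$
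Choose all intervals to be unions of bins. Then $A_n=0$ under both laws.

We have $\pi(a_i)\asymp2^{-\alpha'i}$ and $\theta_i\le C2^{-i/3}$, so (3) holds with a constant $C_*$. Since $\alpha<\alpha'$, the moments in (5) are bounded uniformly in $n$. By Lemma 2, (4) and (6), the two NQPCs are as stated, and
$$\chi^2(P_{1,n}\|P_{0,n})\le C4^{-N}L_n\le CL_n^{1-2/\alpha'}=o(1/n),$$
because $2/\alpha'-1>5$. The divergence between the product laws is $(1+\chi^2)^n-1$, which tends to zero. Their total variation distance therefore also tends to zero. □
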